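\documentclass[10pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\title{On sharp bounds for the tail conditional expectation\\
of hypergeometric and Poisson-binomial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S$ be a finite sum of independent Bernoulli random variables, for instance a hypergeometric random variable, with mean $\mu$ and variance $v>0$. For every $v$ we determine the least upper bound on $\Exp(S-\mu\mid S\ge \mu)$. It comes from a Poisson random variable plus a single Bernoulli summand, it equals
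\[
\sqrt{2v/\pi}+\frac{4}{3\pi}+O(v^{-1/2})\, ,\quad\text{as } v\to\infty\, ,
\]
and for integer $v$ it is approached by hypergeometric distributions. When both $\mu$ and $v$ are prescribed, we find the least upper bound on $\Exp(S\mid S\ge m)$ for all integers $m\ge\mu+1$, and for all integers $m\ge \mu$ if $v\ge 10$. For every variance and every integer $m\ge\mu$, we show that $\Exp(S\mid S\ge m)$ is at most the corresponding quantity for the normal distribution with the same mean and variance. As an application, the best constant in a lower bound of Ai and Pelekis on hypergeometric tails is shown to be $1/2$.
\end{abstract}

\section{Introduction, related work and main results}

We write $\Ber(p)$, $\Bin(k,p)$ and $\Poi(\lambda)$ for Bernoulli, binomial and Poisson random variables, and $\Hyp(n,i,k)$ for the number of black marbles among $k$ marbles drawn without replacement from $n$ marbles, $i$ of which are black. Whenever such random variables are added, they are independent. The symbol $\sim$ stands for equality in distribution, and $x_+=\max\{x,0\}$. A \emph{Bernoulli sum}, or Poisson-binomial random variable, is a finite sum $\Ber(p_1)+\cdots+\Ber(p_\ell)$. Vatutin and Mikhailov~\cite{VM} proved that every hypergeometric random variable is distributed as a Bernoulli sum.

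Suppose that a Bernoulli sum $S$ is known to have reached its mean. By how much should we expect it to overshoot? In other words, what is the best upper bound, in terms of the variance, on the \emph{tail conditional expectation} $\Exp(S\mid S\ge \Exp(S))$?

The question comes from work of Ai and Pelekis~\cite{AP}. In their smuggling problem, the conditional expectation measures how much the smuggler loses, on average, in an unprofitable operation. They prove (see~\cite[Theorem~2.10]{AP}) that $H\sim\Hyp(n,i,k)$ satisfies
\begin{equation}\label{AP_tce}
\Exp(H\mid H\ge \Exp(H))\,\le\,\lceil \Exp(H)\rceil+\sqrt{1+\frac{n-1}{n-k}\cdot\Var(H)}\, .
\end{equation}
A bound of this kind leads to a lower bound on the tail, by means of the identity
\begin{equation}\label{identity}
\Prb(S\ge\mu)=\frac{\Exp(|S-\mu|)}{2\,\Exp(S-\mu\mid S\ge\mu)}\, ,\quad\text{where }\mu=\Exp(S)\, .
\end{equation}
This approach was used for the binomial distribution by Pelekis and Ramon~\cite{PR}; see also~\cite{Pelekis}. Under the assumptions $1\le\Exp(H)\le\min\{i,k\}-1$ and $(n-i)(n-k)>n$, it gives (see~\cite[Theorem~1.2]{AP})
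\begin{equation}\label{AP_tail}
\Prb(H\ge \Exp(H))\,\ge\, C\cdot\sqrt{\frac{n-1}{n}}\cdot\frac{\sqrt{\Var(H)}}{1+\sqrt{1+\frac{n-1}{n-k}\cdot\Var(H)}}
\end{equation}
with $C=e^{-1/12}/(4\sqrt2)$. The value $C=1/(2\sqrt2)$ is proposed in~\cite{AP} on numerical grounds.

The proof of~\eqref{AP_tce} compares $H$ with $\Bin(k,i/n)$. The variance of the binomial may be far larger than that of $H$, and so~\eqref{AP_tce} can overestimate the overshoot by an unbounded factor when $k/n$ is close to $1$. Some bounds that involve the true variance are known. In their proof of the Manickam-Mikl\'os-Singhi conjecture, Wen and Lv~\cite[Section~2.2]{WL} show that the sum $W$ of a sample without replacement from any zero-sum population satisfies $\Exp(W_+^2)\le\Prb(W>0)\Var(W)+\Gamma\,\Exp(W_+)$, where $\Gamma$ depends on $n$, $k$ and the extreme values of the population. By the Cauchy-Schwarz inequality this gives $\Exp(W\mid W>0)\le \Gamma/2+\sqrt{\Gamma^2/4+\Var(W)}$. For a Bernoulli sum of large variance $v$, normal approximation shows that the expected overshoot is $\sqrt{2v/\pi}+O(1)$. Neither estimate gives the optimal bound at a prescribed variance. There are also comparison inequalities that preserve the variance, such as those of Bentkus~\cite{Bentkus}. These concern test functions like $(x-t)_+^2$, whereas the test function behind a tail conditional expectation has third differences of both signs.

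Our first result answers the question for every variance. Given $v>0$, set $r=\lceil v\rceil$ and $p=\sqrt{r-v}$, and define
\[
Z_v\sim\Ber(p)+\Poi(r-p)\qquad\text{and}\qquad T(v)=\Exp(Z_v-r\mid Z_v>r)\, .
\]
The random variable $Z_v$ has mean $r$ and variance $v$. For example, $T(1)=1/(e-2)\approx1.392$.

\begin{theorem}\label{main1}
Let $S$ be a Bernoulli sum with mean $\mu$ and variance $v>0$. Then
\[
\Exp(S-\mu\mid S\ge\mu)\,\le\, T(v)\, .
\]
For every $v>0$, the supremum of the left hand side over Bernoulli sums of variance $v$ is equal to $T(v)$. If $v$ is an integer, then $T(v)$ is also the limit of the left hand side along a sequence of hypergeometric random variables whose variances tend to $v$ from below.
\end{theorem}

We next prescribe the mean as well, and allow higher thresholds. If $\mu$ and $v$ are the mean and the variance of a Bernoulli sum, set
\[
a=\lfloor\mu-v\rfloor\, ,\qquad p=\sqrt{\mu-v-a}\qquad\text{and}\qquad Z_{\mu,v}\sim a+\Ber(p)+\Poi(\mu-a-p)\, .
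\]
We will see that $\mu-a-p\ge0$. The random variable $Z_{\mu,v}$ has mean $\mu$ and variance $v$.

\begin{theorem}\label{main2}
Let $S$ be a Bernoulli sum with mean $\mu$ and variance $v>0$, let $Z=Z_{\mu,v}$, and let $m\ge\mu$ be an integer with $\Prb(S\ge m)>0$. Assume that $m\ge\mu+1$ or that $v\ge10$. Then
\[
\Exp(\varphi(S)\mid S\ge m)\,\le\,\Exp(\varphi(Z)\mid Z\ge m)
\]
for every non-decreasing convex function $\varphi$. In particular $\Exp(S\mid S\ge m)\le\Exp(Z\mid Z\ge m)$, and this bound is best possible among Bernoulli sums with mean $\mu$ and variance $v$.
\end{theorem}

This is a counterpart of the comparison with the binomial in~\cite[Lemma~2.8]{AP} in which the variance is preserved. Two examples in Section~\ref{sec:main2} show its limits. The conclusion may fail when $m<\mu+1$ and the variance is small, and the convexity of $\varphi$ cannot be dropped. We do not claim that the number $10$ is optimal.

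Our third result is a bound in closed form that needs no assumption on the size of the variance. For $v>0$ and $\delta\ge0$, let
\[
\Psi_v(\delta)=\int_0^\infty\exp\big(-\delta x-v(x-1+e^{-x})\big)\,dx\, .
\]

\begin{theorem}\label{main3}
Let $S$ be a Bernoulli sum with mean $\mu$ and variance $v>0$, and let $G$ be a normal random variable with the same mean and variance. If $m\ge\mu$ is an integer with $\Prb(S\ge m)>0$, then
\begin{equation}\label{closed}
\Exp(S\mid S\ge m)\,\le\,\mu+\frac{1}{\Psi_v(m-\mu)}\,\le\,\Exp(G\mid G\ge m)\,\le\, m+\sqrt{2v/\pi}\, .
\end{equation}
Moreover, $T(v)=\sqrt{2v/\pi}+\frac{4}{3\pi}+O(v^{-1/2})$ as $v\to\infty$.
\end{theorem}

Thus the square root in~\eqref{AP_tce} may be replaced by $\sqrt{2\Var(H)/\pi}$, and the hypergeometric examples in Theorem~\ref{main1} show that $2/\pi$ cannot be lowered. For binomial $S$, the comparison with $G$ is equivalent to a lower bound of McKay~\cite{McKay} on binomial tails.

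These upper bounds translate into lower bounds on hypergeometric tails.

\begin{corollary}\label{cor}
Let $H\sim\Hyp(n,i,k)$ have mean $\mu$ and variance $v>0$.
\begin{enumerate}[(a)]
\item For every integer $m\ge\mu$,
\[
\Prb(H\ge m)\,\ge\,\frac{m(n-i-k+m)}{n}\cdot\Psi_v(m-\mu)\cdot\Prb(H=m)\, .
\]
\item If $ik/n$ and $(n-i)(n-k)/n$ are both at least $\log(4/3)$, then
\[
\Prb(H\ge\mu)\,\ge\,\frac12\cdot\frac{\sqrt v}{1+\sqrt{1+v}}\, .
\]
The largest constant $C$ for which~\eqref{AP_tail} holds under the assumptions stated before it is $C=1/2$.
\end{enumerate}
\end{corollary}

Much of part (b) is within reach of earlier work. Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite[Theorem~3]{AKKP} show, under the assumptions of (b), that
\begin{equation}\label{quarter}
\Prb(H\ge\mu)\ge 1/4
\end{equation}
when $\mu$ is not an integer. An integer mean of a Bernoulli sum is a median (see~\cite{JS}), so~\eqref{quarter} holds in that case too. Together with Mattner's bound $\Prb(H\ge\mu)\ge\frac12-0.344/\sqrt v$ (see~\cite{Mattner} and~\cite[Formula~(6)]{AKKP}), this already yields $C=1/(2\sqrt2)$, and it yields (b) outside the range $4/3<\sqrt v<1.45$. We use~\eqref{quarter} when $\sqrt v\le4/3$, and treat all larger variances through~\eqref{identity}.

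Theorems~\ref{main1} and~\ref{main2} are proved by varying two success probabilities at a time, an idea that we take from Hoeffding~\cite{Hoeffding}. We move the two \emph{largest} probabilities apart while keeping the sum of their squares fixed, and we restore the mean with a Poisson summand. The main step is Lemma~\ref{spread}, which gives conditions under which this increases the tail conditional expectation.

\section{Auxiliary results}

Let $\cS_\ell$ be the class of random variables $N+B_1+\cdots+B_\ell$ with independent summands $N\sim\Poi(\lambda)$ and $B_j\sim\Ber(p_j)$, where $\lambda\ge0$ and $p_j\in[0,1]$. We write $q_j=1-p_j$, and we call $p_j$ \emph{fractional} if $0<p_j<1$. The mean of such a random variable exceeds its variance by $\sum_jp_j^2$. Convolution preserves log-concavity, so every member of $\cS_\ell$ has a log-concave mass function whose support is an interval of integers. Its tail probabilities are then log-concave as well.

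\subsection{Truncated first moments}

Let $R\in\cS_\ell$ have mean $\nu$ and mass function $r_t=\Prb(R=t)$. For $t$ in the support of $R$, set
\[
w_R(t)=\lambda+\sum_jp_j\,\Prb(B_j=0\mid R=t)\qquad\text{and}\qquad b_R(t)=w_R(t)+t-\nu\, .
\]
Up to normalization, $w_R$ is the $w$-function of Cacoullos and Papathanasiou~\cite{CP}. The monotonicity in the next lemma is an instance of Efron's theorem~\cite{Efron}.

\begin{lemma}\label{kernel}
Let $p^*\in[0,1]$ be an upper bound on the fractional parameters of $R$, and let $t$ be in the support of $R$.
\begin{enumerate}[(a)]
\item We have $\Exp((R-\nu)\one_{\{R>t\}})=w_R(t)r_t$ and $\Exp((R-\nu)\one_{\{R\ge t\}})=b_R(t)r_t$.
\item If $t+1$ is also in the support, then $w_R(t)r_t=b_R(t+1)r_{t+1}>0$ and
\[
0\le w_R(t)-w_R(t+1)\le p^*\, .
\]
In particular, $b_R$ is non-decreasing.
\item We have $w_R(t)\ge\Var(R)-p^*\,\Exp((t-R)_+)$.
\end{enumerate}
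\end{lemma}
\begin{proof}
Independence gives
\[
\Exp((B_j-p_j)\one_{\{R>t\}})=p_jq_j\,\Prb(R-B_j=t)=p_j\,\Prb(B_j=0,\,R=t)\, .
\]
The Poisson identity $\Exp(Nf(R))=\lambda\Exp(f(R+1))$ gives $\Exp((N-\lambda)\one_{\{R>t\}})=\lambda r_t$. Adding these we obtain the first formula in (a), and the second follows by adding $(t-\nu)r_t$.

The equality in (b) follows from (a). Its common value is positive because both $\{R>t\}$ and $\{R\le t\}$ have positive probability. Now let $\pi_j(t)=\Prb(B_j=1\mid R=t)$. If $f$ is the mass function of $R-B_j$, then
\begin{equation}\label{pi}
\pi_j(t)=\frac{p_jf_{t-1}}{p_jf_{t-1}+q_jf_t}\, ,
\end{equation}
which is non-decreasing in $t$ by log-concavity. The same is true of $\Exp(N\mid R=t)=\lambda r_{t-1}/r_t$. These $\ell+1$ functions add up to $t$. Hence the increments $\pi_j(t+1)-\pi_j(t)$ are non-negative and have sum at most $1$, and they vanish unless $p_j$ is fractional. Since $w_R(t)-w_R(t+1)=\sum_jp_j(\pi_j(t+1)-\pi_j(t))$, part (b) follows.

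Finally, (b) gives $w_R(R)\le w_R(t)+p^*(t-R)_+$, while $\Exp(w_R(R))=\lambda+\sum_jp_jq_j=\Var(R)$. This proves (c).
\end{proof}

For a Poisson random variable the function $w_R$ is constant and equal to the variance. For a Bernoulli sum, the variance remains an upper bound at and above the mean.

\begin{lemma}\label{kernel_var}
Let $S$ be a Bernoulli sum with mean $\mu$ and variance $v$. If $t\ge\mu$ is in the support of $S$, then $w_S(t)\le v$.
\end{lemma}
\begin{proof}
With $\pi_j=\Prb(B_j=1\mid S=t)$, we have
\[
v-w_S(t)=\sum_jp_j(\pi_j-p_j)\qquad\text{and}\qquad\sum_j(\pi_j-p_j)=t-\mu\ge0\, .
\]
We claim that if $\pi_j>p_j$ and $p_l\ge p_j$, where $l\ne j$, then $\pi_l\ge p_l$. Let $r$ be the mass function of $S-B_j-B_l$, and set $d=r_{t-1}-r_t$ and $d'=r_{t-2}-r_{t-1}$. By~\eqref{pi},
\[
\pi_j-p_j=\frac{p_jq_j(q_ld+p_ld')}{\Prb(S=t)}\qquad\text{and}\qquad\pi_l-p_l=\frac{p_lq_l(q_jd+p_jd')}{\Prb(S=t)}\, .
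\]
The unimodality of $r$ excludes $d<0<d'$. As $q_ld+p_ld'>0$, either $d$ and $d'$ are both non-negative, or $d'<0<d$, in which case $q_jd+p_jd'\ge q_ld+p_ld'$. The claim holds in both cases.

If no index satisfies $\pi_j>p_j$, then $\pi_j=p_j$ for all $j$, and $w_S(t)=v$. Otherwise, let $\theta$ be the least $p_j$ among the indices with $\pi_j>p_j$. The claim shows that $(p_j-\theta)(\pi_j-p_j)\ge0$ for every $j$, and so $v-w_S(t)\ge\theta(t-\mu)\ge0$.
\end{proof}

\subsection{Mean excess}

For $S\in\cS_\ell$ and an integer $m$, let $c_m(S)=\Exp(S-m\mid S\ge m)$. We set $c_m(S)=0$ when $\Prb(S\ge m)=0$.

\begin{lemma}\label{excess}
Let $S\in\cS_\ell$ have mass function $s_t$, and let $c=c_m(S)$.
\begin{enumerate}[(a)]
\item If $0<\rho<1$ and $s_{t+1}\le\rho s_t$ for all $t\ge m$, then $c<\rho/(1-\rho)$.
\item If $\Prb(S\ge m)>0$, then $\Exp((S-m)^2\mid S\ge m)\le2c^2+c$.
\item The quantity $c_m(S)$ is a continuous function of $(\lambda,p_1,\ldots,p_\ell)$.
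\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b) we may assume that $\Prb(S\ge m)>0$. Let $K$ be distributed as $S-m$ given $S\ge m$. In (a) we have $\Prb(K\ge t)\le\rho^t$, and the inequality is strict for large $t$ because all exponential moments of $S$ are finite. Summing over $t\ge1$ gives (a).

Log-concavity gives $\Prb(K\ge t+u)\le\Prb(K\ge t)\Prb(K\ge u)$. Summing over $t,u\ge1$, we obtain $\Exp(K(K-1))/2\le c^2$, which is (b).

Continuity is clear at points where $\Prb(S\ge m)>0$. At any other point the support has a largest element $t_0<m$. As the parameters approach this point, $s_{t_0+1}/s_{t_0}$ tends to $0$. By log-concavity and (a), so does $c_m$.
\end{proof}

We also need some derivatives. Write $\Delta h(x)=h(x+1)-h(x)$. If $h$ has at most linear growth, then the partial derivatives of $\Exp(h(S))$ with respect to $p_j$ and $\lambda$ are $\Exp(\Delta h(S-B_j))$ and $\Exp(\Delta h(S))$. Their difference is $-p_j\Exp(\Delta^2h(S-B_j))$. Hence, if a fractional $p_j$ varies and $\lambda$ is adjusted so that the mean stays fixed, then
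\begin{equation}\label{derivative}
\frac{d\,\Exp(h(S))}{d(p_j^2)}=-\frac12\,\Exp(\Delta^2h(S-B_j))\, .
\end{equation}
We will apply this to the function $h(x)=(x-m-c)\one_{\{x\ge m\}}$, where $c$ is a constant. It satisfies
\begin{equation}\label{test}
\Exp(h(S))=\Prb(S\ge m)\,(c_m(S)-c)\qquad\text{and}\qquad\Delta^2h=(1+c)\one_{\{m-1\}}-c\,\one_{\{m-2\}}\, .
\end{equation}

\subsection{A perturbation that preserves the mean and the variance}

\begin{lemma}\label{spread}
Let $S\in\cS_\ell$ have mean $\mu$, variance $v$ and at least two fractional parameters, of which $p_1\ge p_2$ are the two largest. Let $m\ge\mu$ be an integer with $c_m(S)>0$, and set $\delta=m-\mu$. Assume that
\[
\delta+p_1>1\qquad\text{or}\qquad v\ge10\, .
\]
Then there is $S'\in\cS_\ell$ with mean $\mu$ and variance $v$ such that $c_m(S')>c_m(S)$.
\end{lemma}
\begin{proof}
Set $c=c_m(S)$ and let $h$ be as in~\eqref{test}. For small $\varepsilon\ge0$, define $S_\varepsilon$ by replacing $p_1,p_2,\lambda$ with
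\[
p_1(\varepsilon)=\sqrt{p_1^2+\varepsilon}\, ,\qquad p_2(\varepsilon)=\sqrt{p_2^2-\varepsilon}\, ,\qquad\lambda(\varepsilon)=\lambda+p_1+p_2-p_1(\varepsilon)-p_2(\varepsilon)\, .
\]
The concavity of the square root gives $\lambda(\varepsilon)\ge\lambda$. So $S_\varepsilon\in\cS_\ell$, and it has mean $\mu$ and variance $v$. Let $R_\varepsilon$ be $S_\varepsilon$ with its first two Bernoulli summands removed. Applying~\eqref{derivative} to both parameters, we find
\[
\frac{d}{d\varepsilon}\,\Exp(h(S_\varepsilon))=\frac{p_1(\varepsilon)-p_2(\varepsilon)}{2}\cdot\Exp(\Delta^3h(R_\varepsilon))\, .
\]
Here $\Exp(h(S_0))=0$, and $p_1(\varepsilon)>p_2(\varepsilon)$ for $\varepsilon>0$. Let $R=R_0$ have mass function $r_t$. By continuity and~\eqref{test}, it suffices to prove that
\begin{equation}\label{D}
D:=\Exp(\Delta^3h(R))=(1+c)(r_{m-2}-r_{m-1})-c\,(r_{m-3}-r_{m-2})>0\, .
\end{equation}

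We first locate the support of $R$, whose mean is $\nu=m-\delta-p_1-p_2<m$. Since $c>0$, we have $\Prb(R\ge m-1)>0$, and thus $r_{m-1}>0$. If $\delta+p_1>1$, then $\nu<m-1$, so $r_{m-2}>0$. If $v\ge10$, then the least point $t_0$ of the support satisfies $\nu-t_0\ge\Var(R)\ge v-\frac12$, so both $r_{m-2}$ and $r_{m-3}$ are positive. We may therefore set $\rho=r_{m-1}/r_{m-2}>0$.

\medskip
\noindent\emph{Case 1: $\rho<1$.} Log-concavity gives $r_{t+1}\le\rho r_t$ for $t\ge m-2$. Since $S-R\in\{0,1,2\}$ is independent of $R$, it follows that $\Prb(S=t+1)\le\rho\,\Prb(S=t)$ for $t\ge m$. Lemma~\ref{excess}(a) yields $c<\rho/(1-\rho)$. Log-concavity also gives $r_{m-3}\le r_{m-2}/\rho$, and so
\[
\frac{D}{r_{m-2}}\ge(1-\rho)\left(1+c-\frac c\rho\right)>0\, .
\]

\noindent\emph{Case 2: $\rho\ge1$.} We apply Lemma~\ref{kernel} to $R$, with $p^*=p_2$. If $t$ and $t+1$ are in the support, then
\begin{equation}\label{ratio}
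\frac{r_{t+1}}{r_t}=1+\frac{\eta_t}{b_R(t+1)}\, ,\quad\text{where}\quad\eta_t:=w_R(t)-b_R(t+1)\in[\,\nu-t-1\, ,\,\nu-t-1+p_2\,]\, .
\end{equation}
Since $\rho\ge1$, we obtain
\begin{equation}\label{eta}
0\le\eta_{m-2}\le1-\delta-p_1\, .
\end{equation}
In particular $\delta+p_1\le1$, and so the assumption of the lemma gives $v\ge10$. Write $\sigma=\sqrt v$, and set
\[
x=\frac{r_{m-1}}{r_{m-2}}-1\ge0\qquad\text{and}\qquad y=\frac{r_{m-2}}{r_{m-3}}-1\, .
\]
We estimate $y$, $x$ and $c$ in turn.

By~\eqref{ratio} and~\eqref{eta}, we have $\eta_{m-3}\ge\eta_{m-2}+1-p_2$, and this is positive and at least $2\eta_{m-2}$. As $0<b_R(m-2)\le b_R(m-1)$, it follows that
\begin{equation}\label{y}
y>0\qquad\text{and}\qquad y\ge2x\, .
\end{equation}

Next, $\delta+p_1\le1$ implies $m-2\le\nu$, so $\Exp((m-2-R)_+)\le\frac12\Exp(|R-\nu|)\le\sigma/2$. Also $\Var(R)\ge v-2p_1$ and $2+\sigma/2\le v$. Hence Lemma~\ref{kernel}(c) and~\eqref{eta} give
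\[
w_R(m-2)\,\ge\, v-p_1(2+\sigma/2)\,\ge\, v(1-p_1)\,\ge\, v\,\eta_{m-2}\, .
\]
Thus $1-1/\rho=\eta_{m-2}/w_R(m-2)\le1/10$, which means that
\begin{equation}\label{x}
x\le1/9\, .
\end{equation}

To estimate $c$, we apply Lemma~\ref{kernel} to $S$, with $p^*=p_1$. Let $K$ be distributed as $S-m$ given $S\ge m$. Summing the first formula of Lemma~\ref{kernel}(a) over $t\ge m$, and then using parts (b) and (c), we get
\[
\Exp(K^2)+\delta c\,=\,\Exp(w_S(m+K))\,\ge\, w_S(m)-p_1c\,\ge\, v-p_1(\delta+\sigma/2)-p_1c\, .
\]
Here $p_1\delta\le1-p_1\le(1-p_1)\sigma/2$. Using Lemma~\ref{excess}(b) and $\delta+p_1\le1$, we conclude that $2c^2+2c\ge v-\sigma/2>8.4$. At $c=11/7$ the left hand side equals $396/49<8.1$, and so
\begin{equation}\label{c}
c>11/7\, .
\end{equation}

Now $D/r_{m-2}=cy/(1+y)-(1+c)x$. If $x=0$, this is positive by~\eqref{y}. If $x>0$, then~\eqref{y}, \eqref{x} and~\eqref{c} give
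\[
\frac{D}{r_{m-2}}\,\ge\, x\left(\frac{2c}{1+2x}-1-c\right)\,\ge\, x\left(\frac{7c}{11}-1\right)\,>\,0\, .
\]
This proves~\eqref{D}.
\end{proof}

\subsection{Mean absolute deviation}

The following estimate is needed only for Corollary~\ref{cor}(b). It rests on a standard comparison with the difference of two Poisson random variables; see~\cite{BCV} for the analogous bound on point probabilities.

\begin{lemma}\label{mad}
If $S$ is a Bernoulli sum with mean $\mu$ and variance $v$, then $\Exp(|S-\mu|)\ge v/\sqrt{1+\pi v/2}$.
\end{lemma}
\begin{proof}
The characteristic function $\phi$ of $S-\mu$ satisfies
\[
|\phi(\theta)|=\prod_j\big(1-4p_jq_j\sin^2(\theta/2)\big)^{1/2}\le e^{-2v\sin^2(\theta/2)}\, .
\]
We use the identity $\sum_{t\in\mathbb Z}(\theta+2\pi t)^{-2}=1/(4\sin^2(\theta/2))$, integrate by parts, and substitute $s=\sin(\theta/2)$. This gives
\[
\Exp(|S-\mu|)=\frac1\pi\int_{\mathbb R}\frac{1-\mathrm{Re}\,\phi(\theta)}{\theta^2}\,d\theta
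\,\ge\,\frac1\pi\int_0^\pi\frac{1-e^{-2v\sin^2(\theta/2)}}{2\sin^2(\theta/2)}\,d\theta
\,=\,v\int_0^1\frac4\pi\sqrt{1-s^2}\,e^{-2vs^2}\,ds\, .
\]
Both $\frac4\pi\sqrt{(1-s^2)_+}$ and $\frac4\pi e^{-4s^2/\pi}$ are probability densities on $[0,\infty)$. The function $\frac12\log(1-z)+4z/\pi$ is concave on $[0,1)$ and vanishes at $0$ with positive slope. So the first density is the larger one up to some point, and the smaller one after it. Since $e^{-2vs^2}$ is non-increasing in $s$, the last integral is at least $\int_0^\infty\frac4\pi e^{-(4/\pi+2v)s^2}ds=(1+\pi v/2)^{-1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{main1}}

We begin with a property of the function $T$.

\begin{lemma}\label{monotone}
The function $T$ is non-decreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
Fix a positive integer $r$, and let $v\in(r-1,r)$. Then $T(v)=1+c$, where $c=c_{r+1}(Z_v)$. Let $N\sim\Poi(r-p)$ be the Poisson summand of $Z_v$, and set
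\[
\rho=\frac{\Prb(N=r)}{\Prb(N=r-1)}=\frac{r-p}{r}\in(0,1)\, .
\]
We have $\Prb(Z_v=t+1)\le\rho\,\Prb(Z_v=t)$ for $t\ge r+1$, so Lemma~\ref{excess}(a) gives $(1+c)\rho>c$. Since $p^2=r-v$, formulas~\eqref{derivative} and~\eqref{test} yield
\[
\Prb(Z_v>r)\cdot T'(v)=\frac12\big((1+c)\,\Prb(N=r)-c\,\Prb(N=r-1)\big)>0\, .
\]
It remains to note that $T$ is continuous at $r$, because $Z_v$ tends to $\Poi(r)$ as $v\uparrow r$, and to $1+\Poi(r)$ as $v\downarrow r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
Let $S$ have $\ell$ summands, and set $m=\lceil\mu\rceil$. Consider the members $X$ of $\cS_\ell$ with $m-1\le\Exp(X)\le m$ and $\Var(X)\le v$, and define
\[
F(X)=m-\Exp(X)+c_m(X)\, .
\]
This family contains $S$, and $F(S)=\Exp(S-\mu\mid S\ge\mu)$. Its parameters form a compact set, so by Lemma~\ref{excess}(c) some $X$ maximizes $F$. We show that $F(X)\le T(v)$. Let $\lambda,p_1,\ldots,p_\ell$ now denote the parameters of $X$, and set $\delta=m-\Exp(X)$ and $c=c_m(X)$.

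If $c=0$, then $F(X)\le1\le T(v)$. So we may assume that $c>0$. As $\Exp(X)\le m$, the support of $X$ then contains $m-1$, $m$ and $m+1$.

We claim that $\delta=1$. Suppose instead that $\delta<1$. The derivatives of $\Exp((X-m)_+)$ and $\Prb(X\ge m)$ with respect to $\lambda$ are $\Prb(X\ge m)$ and $\Prb(X=m-1)$, and thus
\[
\frac{\partial F}{\partial\lambda}=-c\cdot\frac{\Prb(X=m-1)}{\Prb(X\ge m)}<0\, .
\]
If $\lambda$ were positive, a small decrease of $\lambda$ would keep $X$ in the family and increase $F$. Hence $\lambda=0$. Since the support has at least three points, there are at least two fractional parameters. Let $p_1$ be the largest of them. If $\delta+p_1>1$, then Lemma~\ref{spread} contradicts the choice of $X$. If $\delta+p_1\le1$, then $R=X-B_1$ belongs to the family, and both $\Prb(R\ge m)$ and $\Prb(R=m-1)$ are positive. Therefore
\[
c=\frac{\Exp((R-m)_+)+p_1\,\Prb(R\ge m)}{\Prb(R\ge m)+p_1\,\Prb(R=m-1)}<c_m(R)+p_1\, .
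\]
This says that $F(X)<F(R)$, again a contradiction. The claim follows.

Since $\delta=1$, Lemma~\ref{spread} shows that $X$ has at most one fractional parameter. Call it $p$, and set $p=0$ if there is none. The mean of $X$ is an integer, so $r=\lambda+p$ is an integer, and $v':=\Var(X)=r-p^2$ lies in $(0,v]$. Thus $X$ is an integer translate of $Z_{v'}$, and Lemma~\ref{monotone} gives $F(X)=T(v')\le T(v)$.

We now construct the examples. Given $v>0$, let $r$ and $p$ be as in the definition of $Z_v$. For large $L$, let $\lambda_L$ be the smaller root of $\lambda_L(1-\lambda_L/L)=r-p$. The Bernoulli sum $\Ber(p)+\Bin(L,\lambda_L/L)$ has variance exactly $v$. It tends to $Z_v$ in distribution, and its mean tends to $r$ strictly from above. For large $L$ it is therefore at least its mean precisely when it is larger than $r$. The second moments are bounded, so the expected overshoot tends to $T(v)$.

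If $v=r$ is an integer, take $H_L\sim\Hyp(L^2-1,rL,L)$. Its mean $rL^2/(L^2-1)$ tends to $r$ strictly from above, and its variance is $r-r(r+1)/L+O(L^{-2})$. Since $H_L$ tends to $\Poi(r)$ in distribution, the same argument applies.
\end{proof}

\section{Proof of Theorem~\ref{main2}}\label{sec:main2}

\begin{proof}[Proof of Theorem~\ref{main2}]
Let $p_1,\ldots,p_\ell$ be the parameters of $S$. We first check that $Z$ is well defined. The point $(p_1^2,\ldots,p_\ell^2)$ lies in the polytope $\{y\in[0,1]^\ell:\sum_jy_j=\mu-v\}$, whose vertices have at most one coordinate in $(0,1)$. The strictly concave function $\sum_j\sqrt{y_j}$ equals $a+p$ at every vertex. Hence $\mu\ge a+p$, with equality only if $S\sim Z$. In particular, $Z$ is either unbounded or distributed as $S$, and so $\Prb(Z\ge m)>0$.

We claim that
\begin{equation}\label{mrl}
c_t(S)\le c_t(Z)\, ,\quad\text{for every integer }t\ge m\, .
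\end{equation}
We may assume that $c_t(S)>0$. By compactness and Lemma~\ref{excess}(c), some $X$ maximizes $c_t$ among the members of $\cS_\ell$ with mean $\mu$ and variance $v$. We have $t-\mu\ge1$ or $v\ge10$, so Lemma~\ref{spread} shows that $X$ has at most one fractional parameter. The squares of its Bernoulli parameters add up to $\mu-v$, and its mean is $\mu$. Hence $X\sim Z$, which proves~\eqref{mrl}.

The relation $\Exp((S-u+1)_+)=\Exp((S-u)_+)+\Prb(S\ge u)$ gives, by induction on $t\ge m$,
\[
\Exp((S-t)_+\mid S\ge m)=c_m(S)\prod_{u=m+1}^t\frac{c_u(S)}{1+c_u(S)}\, .
\]
The same formula holds for $Z$. So~\eqref{mrl} proves the theorem for the functions $(x-t)_+$ with $t\ge m$. On $\{m,m+1,\ldots\}$, every non-decreasing convex function is a constant plus a series of such functions with non-negative coefficients. The general case follows by monotone convergence.

It remains to prove that the bound is best possible. If $p=0$, then $a=\sum_jp_j^2\ge1$, and we replace the pair $(a,p)$ by $(a-1,1)$, which does not change $Z$. So assume that $p>0$. For large $L$, the intermediate value theorem provides $x_L\in(0,p]$ with $x_L^2+(\mu-a-x_L)^2/L=p^2$, and then $x_L\to p$. The Bernoulli sums
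\[
a+\Ber(x_L)+\Bin\left(L,\frac{\mu-a-x_L}{L}\right)
\]
have mean $\mu$ and variance $v$, and they tend to $Z$ in distribution. Their tail conditional expectations at $m$ therefore tend to that of $Z$.
\end{proof}

We now give the two examples announced in the introduction. First, let $S\sim\Bin(2,1/2)$ and $m=\mu=1$. Then $Z\sim\Ber(1/\sqrt2)+\Poi(1-1/\sqrt2)$, and $\Prb(Z=0)<0.22<\Prb(S=0)$. Since both means equal $1$, we get $\Exp(S\mid S\ge1)>\Exp(Z\mid Z\ge1)$. So Theorem~\ref{main2} needs some assumption when $m<\mu+1$.

Second, let $S\sim\Bin(4r,1/2)$ and $m=2r+1$, so that $Z\sim r+\Poi(r)$. We have $w_S(2r)=r$ and $s:=\Prb(S=2r)=(2\pi r)^{-1/2}(1+O(1/r))$. By Lemma~\ref{kernel}(a) and symmetry,
\[
\Exp(S-2r\mid S\ge m)=\frac{2rs}{1-s}=\sqrt{2r/\pi}+\frac1\pi+o(1)\, .
\]
Moreover, $b_S(m)=r+\frac12$ and $b_Z(m)=r+1$. Lemma~\ref{kernel}(a) and the expansion of $T$, which is proved in the next section, now give
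\[
\Prb(S=m\mid S\ge m)=\frac{\sqrt{2r/\pi}+\frac1\pi+o(1)}{r+\frac12}\,<\,\frac{\sqrt{2r/\pi}+\frac4{3\pi}+o(1)}{r+1}=\Prb(Z=m\mid Z\ge m)
\]
for large $r$. So the inequality of Theorem~\ref{main2} fails for the non-decreasing function $\varphi(x)=\one_{\{x>m\}}$.

\section{Proof of Theorem~\ref{main3}}

We need an estimate on $\Psi_v(1)$. The substitution in its proof is classical in the study of Ramanujan's problem on the partial sums of the exponential series (see~\cite{Watson}).

\begin{lemma}\label{psi}
For every $v>0$ we have $\Psi_v(1)\ge\sqrt{\frac{\pi}{2v}}-\frac{2}{3v}$. The two sides differ by $O(v^{-3/2})$ as $v\to\infty$.
\end{lemma}
\begin{proof}
Set $u=1-e^{-x}$, and define $z\ge0$ by $z^2=-2\log(1-u)-2u=\sum_{j\ge2}2u^j/j$. Viewing $u$ as a function of $z$ and integrating by parts, we obtain
\begin{equation}\label{psi_one}
\Psi_v(1)=\int_0^1(1-u)^ve^{vu}\,du=\int_0^\infty u(z)\cdot vz\,e^{-vz^2/2}\,dz\, .
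\end{equation}
The probability density $vze^{-vz^2/2}$ has first moment $\sqrt{\pi/(2v)}$, second moment $2/v$, and third moment $O(v^{-3/2})$. Also, $u(z)=z-z^2/3+O(z^3)$ on $[0,\infty)$. So it suffices to show that $u\ge z-z^2/3$ or, equivalently, that $z^2\le(u+z^2/3)^2$.

We compare the two sides as power series in $u$. The coefficients of $u^2$ and $u^3$ agree. For $j\ge4$, the coefficient of $u^j$ on the left is $2/j$, and on the right it is
\[
\frac1j\left(\frac{4j}{3(j-1)}+\frac89\sum_{t=2}^{j-2}\frac1t\right)\, .
\]
The bracket equals $20/9$ when $j=4$, and it is at least $\frac43+\frac89\cdot\frac56>2$ when $j\ge5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
Integrating the derivative of the integrand in the definition of $\Psi_v(\delta)$, we find
\begin{equation}\label{recursion}
(v+\delta)\Psi_v(\delta)=1+v\,\Psi_v(\delta+1)\, .
\end{equation}
For $t\ge\mu$ in the support of $S$, set $M_t=\Exp(S-\mu\mid S\ge t)>0$ and $\delta=t-\mu$. We show by downward induction on $t$ that $1/M_t\ge\Psi_v(\delta)$. At the largest point of the support we have $M_t=\delta$, while $\Psi_v(\delta)\le1/\delta$. At any other point, Lemma~\ref{kernel}(a) turns the equality $\Prb(S\ge t)=\Prb(S=t)+\Prb(S\ge t+1)$ into
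\[
\frac1{M_t}=\frac{1+w/M_{t+1}}{w+\delta}\, ,\quad\text{where }w=w_S(t)>0\, .
\]
The right hand side is decreasing in $w$, because $M_{t+1}>\delta$. Hence Lemma~\ref{kernel_var}, the induction hypothesis and~\eqref{recursion} give
\[
\frac1{M_t}\,\ge\,\frac{1+v/M_{t+1}}{v+\delta}\,\ge\,\frac{1+v\,\Psi_v(\delta+1)}{v+\delta}\,=\,\Psi_v(\delta)\, .
\]
This proves the first inequality in~\eqref{closed}. For the second, take $\delta=m-\mu$ and use $x-1+e^{-x}\le x^2/2$ to get
\[
\Psi_v(\delta)\ge\int_0^\infty e^{-\delta x-vx^2/2}\,dx=\frac{1}{\Exp(G-\mu\mid G\ge m)}\, .
\]
The third holds because $\Exp(G-t\mid G\ge t)$ is decreasing in $t$, by log-concavity, and equals $\sqrt{2v/\pi}$ at $t=\mu$.

We turn to the expansion of $T$. As $\Psi_v$ is decreasing and $\lceil\mu\rceil-\mu\le1$, the first inequality in~\eqref{closed} and the sharpness in Theorem~\ref{main1} give
\begin{equation}\label{T_upper}
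T(v)\le1/\Psi_v(1)\, .
\end{equation}
Equality holds when $v=r$ is an integer. Indeed, for $N\sim\Poi(r)$ we have $\Exp((N-r)_+)=r\,\Prb(N=r)$ and, by~\eqref{psi_one},
\[
\Prb(N>r)=\int_0^r\frac{x^re^{-x}}{r!}\,dx=r\,\Prb(N=r)\,\Psi_r(1)\, .
\]
For $v\ge1$, Lemma~\ref{monotone} now gives $1/\Psi_{\lfloor v\rfloor}(1)\le T(v)\le1/\Psi_v(1)$. By Lemma~\ref{psi}, both bounds are $\sqrt{2v/\pi}+\frac4{3\pi}+O(v^{-1/2})$.
\end{proof}

It remains to deduce the lower bounds on hypergeometric tails.

\begin{proof}[Proof of Corollary~\ref{cor}]
Set $g(t)=t(n-i-k+t)\,\Prb(H=t)/n$. The hypergeometric mass function satisfies $g(t+1)=(i-t)(k-t)\,\Prb(H=t)/n$, and hence $g(t)-g(t+1)=(t-\mu)\,\Prb(H=t)$. Summing over $t\ge m$ gives the classical formula $\Exp((H-\mu)\one_{\{H\ge m\}})=g(m)$. Part (a) now follows from~\eqref{closed} when $\Prb(H\ge m)>0$, and is trivial otherwise.

We now prove (b). If $\sqrt v\le4/3$, then the claimed bound is at most $1/4$, and it follows from~\eqref{quarter}. So assume that $x:=1/\sqrt v<3/4$. Combining~\eqref{identity} with Lemma~\ref{mad}, Theorem~\ref{main1}, \eqref{T_upper} and Lemma~\ref{psi}, we obtain
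\[
2\,\Prb(H\ge\mu)\,\ge\,\frac{v\,\Psi_v(1)}{\sqrt{1+\pi v/2}}\,\ge\,\frac{1-\frac23\sqrt{2/\pi}\,x}{\sqrt{1+2x^2/\pi}}\,\ge\,\frac{1-0.532\,x}{1+x^2/\pi}\, .
\]
We have to show that this is at least $1/(x+\sqrt{1+x^2})$. For $x\le3/4$ we have $\sqrt{1+x^2}\ge1+4x^2/9$, and
\[
(1-0.532\,x)\left(1+x+\frac{4x^2}{9}\right)-\left(1+\frac{x^2}{\pi}\right)\,\ge\, x\,(0.468-0.406\,x-0.237\,x^2)\,\ge\,0\, .
\]
This proves the inequality in (b), which implies~\eqref{AP_tail} with $C=1/2$.

Finally, let $H\sim\Hyp(2k^2,k^2,k)$, where $k\ge3$ is odd. The assumptions of~\eqref{AP_tail} are satisfied, and $\Prb(H\ge\mu)=1/2$ by symmetry. The right hand side of~\eqref{AP_tail} tends to $C$ as $k\to\infty$. Hence no constant larger than $1/2$ is possible.
\end{proof}

\end{document}
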